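# Information routing in phase-locked networks at weak noise: uniform laws and generic hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase-locked oscillators share and transfer information through their fluctuations. The analytic description of this process has relied on linearization and an ansatz for the phase distribution. Here we determine the delayed mutual information and transfer entropy of the nonlinear dynamics, with error bounds that hold at all delays. We treat finite networks of phase oscillators with smooth coupling through phase differences, prepared near a linearly stable locked state and driven by nondegenerate additive white noise of small amplitude $\varepsilon$. A wrapped normal law gives the mutual information with uniform error $O(\varepsilon^2)$. This order is optimal, whereas the error of the established von Mises formula does not vanish uniformly. We also compute the net flows, integrated over all delays, up to $O(\varepsilon^2|\log\varepsilon|)$. Their leading terms are differences of explicit node potentials multiplied by $\log\varepsilon^{-2}$. Generic routing patterns are therefore acyclic at sufficiently weak noise. Conversely, every pair of node rankings, one for sharing and one for transfer, occurs in a Kuramoto network with independent inputs.

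---

Which unit of an oscillator network informs which other unit depends on the collective state as well as on the wiring. Kirst, Timme and Battaglia [1] made this dependence quantitative using the delayed mutual information (dMI) [2] and the delayed transfer entropy (dTE) [3]. They linearized noisy phase dynamics [4] around a locked state and described the lagged phase difference by a von Mises distribution with inverse variance $k$. Their main result is

$$\mathrm{dMI}\approx \frac{k\,I_1(k)}{I_0(k)}-\log I_0(k),\tag{1}$$

where $I_n$ are modified Bessel functions, together with a companion expression for the dTE. Integrating these curves over all delays and comparing the two directions gives their information routing patterns (IRPs).

These expressions are first-order approximations, tested against simulations. Controlling their error is delicate. At noise amplitude $\varepsilon$, the integrals involve delays of order $\varepsilon^{-2}$, over which nonlinear effects accumulate. Moreover, the leading parts of the two integrated mutual informations cancel.

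Several neighboring questions are understood. The collective phase response and phase diffusion of a locked network are governed by a left null vector of its Jacobian [5,6], which has recently been studied in detail [7]. Phase diffusion of limit cycles on the time scale $\varepsilon^{-2}$ has been established rigorously [8]. Information measures can be computed for linear Gaussian systems [9,10], and transfer entropy flows on networks have been split numerically into gradient and loop parts [11]. To our knowledge, no error bounds are available for the information curves or the IRPs of the nonlinear phase model.

Here we prove such bounds for weak, nondegenerate noise near a stable locked state. They confirm Eq. (1) at bounded delays and replace it by a law valid at every delay. They are also precise enough to determine the IRPs with vanishing absolute error. This reveals a constraint on routing: to leading order, each IRP is the gradient of a potential on the nodes.

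## I. Information Exchange Near a Locked State

We consider $N\ge2$ phases $\phi\in(\mathbb R/2\pi\mathbb Z)^N$ that obey

$$\mathrm d\phi=f(\phi)\,\mathrm dt+\varepsilon\,\varsigma\,\mathrm dW,\tag{2}$$

where $W$ is an $N$-dimensional Brownian motion. Write $\mathbf 1=(1,\dots,1)^\top$. Three assumptions are in force throughout.

**(A1) Dynamics.** The function $f$ is smooth and satisfies $f(\phi+a\mathbf 1)=f(\phi)$ for all real $a$. The constant matrix $Q=\varsigma\varsigma^\top$ is positive definite.

**(A2) Reference state.** There is a configuration $\phi^*$ with $f(\phi^*)=\Omega\mathbf 1$. The Jacobian $G$ of $f$ at $\phi^*$ has a simple eigenvalue $0$, and its other eigenvalues have negative real part.

**(A3) Preparation.** The initial state is independent of $W$, and its law is invariant under common phase shifts. With probability at least $1-e^{-c_0/\varepsilon^2}$, for some $c_0>0$, it lies in a fixed compact subset of the basin of the locked orbit. The network is observed at a time $t$ with $(\log\varepsilon)^2\le t\le e^{c_1/\varepsilon^2}$, where $c_1>0$ is a sufficiently small constant.

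Assumption (A1) includes the couplings $f_i=\omega_i+\sum_j\gamma_{ij}(\phi_i-\phi_j)$ of [1] as well as many-body interactions. Assumption (A3) selects one state of a possibly multi-stable network. It also covers the stationary process whenever the stationary law has the required concentration.

For $i\ne j$, and with natural logarithms, the information curves are

$$\mathrm{dMI}_{ij}(d)=I\big(\phi_i(t);\phi_j(t+d)\big),\qquad \mathrm{dTE}_{i\to j}(d)=I\big(\phi_i(t);\phi_j(t+d)\mid\phi_j(t)\big).$$

As in [1], the two IRPs consist of the net flows

$$\delta\mathrm{MI}_{ij}=\int_0^\infty(\mathrm{dMI}_{ij}-\mathrm{dMI}_{ji})(s)\,\mathrm ds,\qquad \delta\mathrm{TE}_{ij}=\int_0^\infty(\mathrm{dTE}_{i\to j}-\mathrm{dTE}_{j\to i})(s)\,\mathrm ds .$$

An arrow points from $i$ to $j$ when the corresponding net flow is positive.

## II. Theory of Information Routing at All Delays

Let $w$ satisfy $w^\top G=0$ and $w^\top\mathbf 1=1$, and put $P=\mathrm{Id}-\mathbf 1w^\top$. Define

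$$D=w^\top Qw,\qquad \Sigma=\int_0^\infty e^{Gs}PQP^\top e^{G^\top s}\,\mathrm ds,\qquad \tau=-\frac1D\int_0^\infty e^{Gs}PQw\,\mathrm ds .\tag{3}$$

In the linear system $\mathrm dX=GX\,\mathrm dt+\varsigma\,\mathrm dW$, the collective phase $w^\top X$ is a Brownian motion with variance $D$ per unit time. The offsets $PX$ have stationary covariance $\Sigma$. The covariance of $PX(d)$ with $w^\top(X(d)-X(0))$ is $-D(\tau-e^{Gd}\tau)$.

With stationary offsets, the variance of $X_j(d)-X_i(0)$ is therefore

$$v_{ij}(d)=Dd+\Sigma_{ii}+\Sigma_{jj}-2(e^{Gd}\Sigma)_{ji}-2D(\tau-e^{Gd}\tau)_j ,\tag{4}$$

also for $i=j$. For $i\neq j$, the variance of $X_j(d)-X_j(0)$ given $X_i(0)-X_j(0)$ is

$$u_{ij}(d)=v_{jj}(d)-\frac{\big[e_j^\top(e^{Gd}-\mathrm{Id})\Sigma(e_i-e_j)\big]^2}{v_{ij}(0)},\tag{5}$$

where $e_i$ are the coordinate vectors. Finally, let

$$J(s)=\frac1{2\pi}\int_0^{2\pi}\vartheta_s\log\vartheta_s\,\mathrm dz,\qquad \vartheta_s(z)=1+2\sum_{n\ge1}e^{-n^2s/2}\cos nz .$$

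Thus $J(s)$ is $\log2\pi$ minus the entropy of a normal variable of variance $s$ wrapped onto the circle.

**Theorem 1 (Information curves).** *Assume (A1)–(A3). There is a constant $C$, independent of $\varepsilon$, $t$ and $d$, such that for all small $\varepsilon$, all $i\ne j$ and all $d\ge0$,*

$$\big|\mathrm{dMI}_{ij}(d)-J(\varepsilon^2v_{ij}(d))\big|\le C\varepsilon^2,\tag{6}$$

$$\big|\mathrm{dMI}_{ij}(d)-\mathrm{dMI}_{ji}(d)-\big[J(\varepsilon^2v_{ij}(d))-J(\varepsilon^2v_{ji}(d))\big]\big|\le \frac{C\varepsilon^2}{1+d}.\tag{7}$$

*For all $d>0$,*

$$\big|\mathrm{dTE}_{i\to j}(d)-\big[J(\varepsilon^2u_{ij}(d))-J(\varepsilon^2v_{jj}(d))\big]\big|\le \frac{C\varepsilon^2}{1+d}.\tag{8}$$

All proofs are given in Methods.

To compare with Eq. (1), set $k=1/(\varepsilon^2v_{ij}(d))$. For large $k$, the standard Bessel expansions turn (1) into

$$\tfrac12\log(2\pi k/e)-\frac1{4k}+O(k^{-2})=J(1/k)-\frac1{4k}+O(k^{-2}).\tag{9}$$

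Theorem 1 thus proves (1) at bounded delays, with error $O(\varepsilon^2)$.

At delays $d=s/(D\varepsilon^2)$ the two laws separate. The true dMI tends to $J(s)$, which is at most $3e^{-s}$ for $s\ge1$. Expression (1) tends to its value at $k=1/s$, which is asymptotic to $1/(4s^2)$ for large $s$. Hence the maximal error of (1) stays bounded away from zero as $\varepsilon\to0$, in every network satisfying our assumptions.

The order in (6) cannot be improved. Take $N=2$, $Q=\mathrm{Id}$ and $f_{1,2}=\omega\mp\frac12\sin(\phi_1-\phi_2)$. The stationary phase difference has density proportional to $e^{\cos z/\varepsilon^2}$, and $v_{12}(0)=1$. By (9), the error in (6) at $d=0$ is $\varepsilon^2/4+O(\varepsilon^4)$.

## III. Mechanism of Hierarchical Routing

The factor $1/(1+d)$ in (7) and (8) allows us to integrate over delays. Define

$$\rho_j=\frac{\Sigma_{jj}}{2D},\qquad T_\varepsilon=\frac{2\pi}{eD\varepsilon^2}.$$

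**Theorem 2 (Routing patterns).** *Under (A1)–(A3), as $\varepsilon\to0$,*

$$\delta\mathrm{MI}_{ij}=(\tau_j-\tau_i)\log T_\varepsilon+M_{ij}+O(\varepsilon^2|\log\varepsilon|),\tag{10}$$

$$\delta\mathrm{TE}_{ij}=(\rho_j-\rho_i)\log T_\varepsilon+M'_{ij}+O(\varepsilon^2|\log\varepsilon|).\tag{11}$$

*The constant terms are the finite limits*

$$M_{ij}=\lim_{T\to\infty}\Big[\frac12\int_0^T\log\frac{v_{ji}}{v_{ij}}\,\mathrm ds-(\tau_j-\tau_i)\log T\Big],$$

$$M'_{ij}=\lim_{T\to\infty}\Big[\frac12\int_0^T\log\frac{v_{jj}\,u_{ji}}{u_{ij}\,v_{ii}}\,\mathrm ds-(\rho_j-\rho_i)\log T\Big].$$

*In particular, the sum of either net flow around any closed sequence of nodes has a finite limit.*

The logarithm arises from delays that exceed the relaxation time of the offsets but are shorter than the decoherence time of the collective phase. In this window, only the collective phase retains memory. Node $j$ follows it with an effective latency $\tau_j$ and with a jitter measured by $\rho_j$. Net sharing runs from small to large latency, and net transfer runs from small to large jitter.

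For two oscillators, let $G_{12}=g_1$ and $G_{21}=g_2$ with $g_1+g_2>0$, and let $Q=\mathrm{diag}(q_1,q_2)$. Then $e^{Gs}P=e^{-(g_1+g_2)s}P$, and (3) gives

$$\tau_2-\tau_1=\frac{q_1g_2-q_2g_1}{q_1g_2^2+q_2g_1^2},\qquad \rho_2-\rho_1=\frac{(q_1+q_2)(g_2-g_1)}{4(q_1g_2^2+q_2g_1^2)}.$$

With equal weak inputs, both flows point toward the unit with the stronger restoring coupling. Both reverse when a switch of the reference state exchanges $g_1$ and $g_2$. This proves the switching mechanism proposed in [1] for the nonlinear phase model. With unequal inputs, the two flows can point in opposite directions.

## IV. Combinatorics of Routing Patterns

A *ranking* is a total order of the nodes. An IRP *follows* a ranking if it has an arrow from each node to every later node. Such a pattern has no directed cycle.

**Corollary 3 (Generic patterns).** *Assume (A1)–(A3).*

*(a) If the $\tau_i$ are distinct, then for all small $\varepsilon$ the sharing pattern follows the ranking by increasing $\tau_i$. The same holds for the transfer pattern and the $\rho_i$.*

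*(b) Among all admissible pairs $(G,Q)$, ties occur only on a proper algebraic subset. This remains true if $Q$ is required to be diagonal.*

*(c) Given any two rankings, there is a Kuramoto network with positive weights, identical frequencies and independent inputs whose in-phase state has, for all small $\varepsilon$, a sharing pattern following the first ranking and a transfer pattern following the second.*

Of the $2^{N(N-1)/2}$ ways to orient all pairs of nodes, exactly $N!$ thus occur generically in the weak-noise limit. Ref. [1] observed that the two measures typically give similar patterns for independent inputs. Part (c) shows that this is not a general law, since every arrow of one pattern can be reversed in the other.

The condition on ties is needed. In the directed ring $f_k=\omega+\sin(\phi_{k-1}-\phi_k)$ with $N=3$ and $Q=\mathrm{Id}$, the in-phase state has $\tau=0$. The flows $\delta\mathrm{MI}_{12}$, $\delta\mathrm{MI}_{23}$ and $\delta\mathrm{MI}_{31}$ then have a common positive limit (Methods), so they form a cycle.

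## V. Discussion

Near a stable locked state and at weak noise, the information curves of the nonlinear phase model are determined at all delays by the Jacobian and the input covariance, up to the errors in Theorem 1. The leading part of each IRP is described by only $N$ numbers. Switching between generic locked states can reorder the nodes but cannot create a routing cycle in this limit.

The hierarchy emerges only logarithmically. At moderate noise the constants $M_{ij}$ and $M'_{ij}$ may decide the direction of an arrow, so they should be retained in applications.

Our error constants depend on the network and are not claimed to be uniform in its size or near a bifurcation. We have not treated degenerate inputs, unlocked reference states, or the error made in reducing a limit-cycle model to Eq. (2). Whether the gradient law persists for strongly coupled limit cycles without phase-shift symmetry is left open.

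## Methods

Below, $C$ and $c$ are positive constants independent of $\varepsilon$, $t$ and $d$. A quantity is *negligible* if it is $O(\varepsilon^n)$ for every $n$, uniformly over the stated range. Entropy is denoted by $H$.

### *Elementary bounds*

Wrapping a real variable lowers its entropy, and its mutual information with any other variable, by at most the entropy of its winding number. For a centered normal variable of small variance $s$, that entropy is $O(e^{-c/s})$. This gives the first of the relations

$$J(s)=\tfrac12\log\frac{2\pi}{es}+O(e^{-c/s})\quad(s\to0),\qquad J(s)\le3e^{-s}\quad(s\ge1),\tag{12}$$

$$0\le J(s)-J(s')\le\tfrac12\log(s'/s)\quad(s\le s').\tag{13}$$

The second follows from $\log\vartheta\le\vartheta-1$ and Parseval's identity. For (13), take independent normal variables $a,b$ with variances $s'-s$ and $s$. Then $J(s)-J(s')=I(a;\,a+b \bmod 2\pi)\le I(a;a+b)$.

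By shift invariance, each phase is uniform and independent of the collection of all phase differences. Hence

$$\begin{aligned}\mathrm{dMI}_{ij}(d)&=\log2\pi-H\big(\phi_j(t+d)-\phi_i(t)\big),\\ \mathrm{dTE}_{i\to j}(d)&=I\big(\phi_i(t)-\phi_j(t);\ \phi_j(t+d)-\phi_j(t)\big).\end{aligned}\tag{14}$$

Let $\beta$ be the component of $W$ along the unit vector parallel to $\varsigma^{-1}\mathbf 1$, and put $\kappa=1/(\mathbf 1^\top Q^{-1}\mathbf 1)$. The process $\phi-\varepsilon\sqrt\kappa\,\beta\mathbf 1$ solves an equation driven only by the other components of $W$. Thus $\phi_j(t+d)$ contains a normal summand of variance $\kappa\varepsilon^2d$ that is independent of the pair formed by $\phi(t)$ and the remaining summand. Adding an independent variable cannot lower entropy, so

$$0\le \mathrm{dMI}_{ij}(d),\ \mathrm{dTE}_{i\to j}(d)\le J(\kappa\varepsilon^2d).\tag{15}$$

The same decomposition applies to the linear system. Also $v_{ij}(0)>0$ for $i\neq j$, because $Q>0$ and $P^\top(e_i-e_j)\neq0$. With (4), this gives

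$$v_{ij}(d)\ge\max\{\kappa d,\,c(1+d)\},\qquad \kappa d\le u_{ij}(d)\le v_{jj}(d)\le Cd\qquad(i\ne j).\tag{16}$$

For $d\ge\varepsilon^{-3}$, every information term and every value of $J$ in (6)–(8) is at most $3e^{-\kappa\varepsilon^2d}\le3e^{-\kappa d^{1/3}}\le Cd^{-2}$. Theorem 1 follows in this range.

For $d\le\varepsilon^4$, compare the law of $\phi_j(t+d)-\phi_j(t)$ given $\phi(t)$ with its driftless version, which does not depend on $\phi(t)$. Girsanov's theorem bounds their relative entropy by $Cd/\varepsilon^2$, so $\mathrm{dTE}_{i\to j}(d)\le C\varepsilon^2$. By (5), (13) and (16), the bracket in (8) is $O(d)$. Hence (8) holds in this range too.

It remains to treat $d\le\varepsilon^{-3}$, with $d\ge\varepsilon^4$ in the case of the dTE.

### *Truncated dynamics*

On $E=\ker w^\top$, choose an inner product with $\langle y,Gy\rangle\le-2\lambda|y|^2$ for some $\lambda>0$. Let $\chi$ be smooth, compactly supported and equal to $1$ on the unit ball of $E$. For small $r>0$ and $|\eta|<1$, define

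$$R(y)=\chi(y/r)\big[f(\phi^*+y)-\Omega\mathbf 1-Gy\big],$$

$$F_\eta(y)=\eta^{-1}R(\eta y)=\eta\int_0^1(1-s)R''(s\eta y)[y,y]\,\mathrm ds .$$

The last expression also defines $F_0=0$. It shows that $F$ is smooth in $(\eta,y)$, with all derivatives polynomially bounded in $y$. Moreover, $\|\partial_yF_\eta\|\le Cr$ with $C$ independent of $r$. We take $r$ so small that $PF_\eta$ is $\lambda$-Lipschitz.

For two-sided $W$, let $Y$ be the stationary solution of the contracting equation

$$\mathrm dY=\big(GY+PF_\eta(Y)\big)\mathrm ds+P\varsigma\,\mathrm dW .\tag{17}$$

Set

$$\Theta=\int_0^dw^\top\big(F_\eta(Y)\,\mathrm ds+\varsigma\,\mathrm dW\big),\qquad Z_{ij}=\Theta+Y_j(d)-Y_i(0),\qquad A=Y_i(0)-Y_j(0).$$

At $\eta=\varepsilon$, the variables $\varepsilon Z_{ij}$, $\varepsilon A$ and $\varepsilon Z_{jj}$ are, up to constant shifts, the differences in (14) for the truncated system. At $\eta=0$, marked by a superscript $0$, we recover the linear system.

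We will vary $\eta$ while keeping the wrapping period $2\pi/\varepsilon$ fixed. The substitution $(\eta,W)\mapsto(-\eta,-W)$ reverses the signs of $Y$ and $\Theta$. Consequently, **the entropies of these wrapped variables are even in $\eta$.**

We use standard Malliavin calculus [12]. Write $\mathcal D_s$ for the Malliavin derivative. Then $\partial_\psi=\int\psi(s)\cdot\mathcal D_s\,\mathrm ds$ is the derivative under the shift $\mathrm dW\to\mathrm dW+\psi\,\mathrm ds$, where we always take $\|\psi\|_{L^2}=1$.

The Clark–Ocone formula reads $U-\mathbb EU=\int\mathbb E[\mathcal D_sU\mid\mathcal F_s]\cdot\mathrm dW$. With the Burkholder inequality and the Itô isometry, it gives, for $q\ge2$,

$$\|U-\mathbb EU\|_q\le C_q\Big(\int\|\mathcal D_sU\|_q^2\,\mathrm ds\Big)^{1/2},\qquad|\mathrm{Cov}(U,U')|\le\int\|\mathcal D_sU\|_2\|\mathcal D_sU'\|_2\,\mathrm ds.\tag{18}$$

Let $\tilde Y$ be the stationary solution driven by the increments of $W$ after time $0$ and by an independent copy before time $0$. Whenever $\tilde Y$ appears, the directions $\psi$ may involve both noises.

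**Lemma 1.** *Let $\partial$ be a fixed, possibly empty, product of derivatives $\partial_\eta$ and $\partial_\psi$, and let $q<\infty$. Uniformly in $\eta$ and in the directions:*

*(a) $\|\partial Y(s')\|_q\le C$ and $\|\mathcal D_s\partial Y(s')\|_q\le Ce^{-c(s'-s)}1_{\{s\le s'\}}$.*

*(b) $\|\partial(Y-\tilde Y)(s)\|_q\le Ce^{-cs}$ for $s\ge0$.*

*(c) Pathwise, with constants independent of $r$,*
$$|\partial_\psi Y|\le C,\qquad|\partial_\psi(Y-Y^0)|\le Cr,\qquad|\partial_\psi(\Theta-\Theta^0)|\le Cr\sqrt d .$$

*Proof.* Any solution of (17) satisfies

$$\tfrac{\mathrm d}{\mathrm ds}|Y-Y^0|\le-\lambda|Y-Y^0|+\lambda|Y^0| .\tag{19}$$

Since $Y^0$ is stationary and Gaussian, all moments of $Y$ are bounded.

Every derivative $U$ of $Y$ solves a linear equation

$$\dot U=\big(G+P\,\partial_yF_\eta(Y)\big)U+g,$$

whose propagator from $s$ to $s'$ has norm at most $e^{-\lambda(s'-s)}$. For $U=\partial_\psi Y$, the forcing is $g=P\varsigma\psi$. The derivative $\mathcal D_sY$ is the unforced solution starting from $P\varsigma$ at time $s$. In all other cases, $g$ is a sum of derivatives of $F$, evaluated at $Y$ and applied to lower derivatives of $Y$. If $U$ involves $\mathcal D_s$, each such term has a factor involving $\mathcal D_s$. Induction on the order and Hölder's inequality prove (a).

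For (b), contraction gives $|Y-\tilde Y|(s)\le e^{-\lambda s}|Y-\tilde Y|(0)$. Now subtract the equations for corresponding derivatives. The forcing by $\psi$ cancels at positive times, and every remaining forcing term is bounded by a lower-order difference times a factor with bounded moments. Induction proves (b).

The same comparison shows that the solutions started from $0$ at time $-T$ converge, with all derivatives and in every $L^q$, as $T\to\infty$. This justifies the differentiations. Sobolev embedding then gives versions that are smooth in $\eta$ and in any finite set of Gaussian coordinates.

For (c), put $\bar\psi(s')=\int_{-\infty}^{s'}e^{-\lambda(s'-s)}|\psi(s)|\,\mathrm ds$. This function is bounded in both $L^\infty$ and $L^2$, and $|\partial_\psi Y|\le C\bar\psi$. The difference $\partial_\psi(Y-Y^0)$ solves $\dot U=GU+g$ with $|g|\le Cr\bar\psi$, so it is $O(r)$. Finally, $|\partial_\psi(\Theta-\Theta^0)|\le Cr\int_0^d\bar\psi\le Cr\sqrt d$. ∎

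Call a random variable depending on parameters $\alpha$ *regular* if it and each of its derivatives, in $\alpha$ and in unit directions $\psi$, have all moments bounded uniformly in $\alpha$, $d$, $\varepsilon$ and the directions. A hat denotes centering, $\hat U=U-\mathbb EU$.

Lemma 1(a) implies

$$\|\mathcal D_s\partial\Theta\|_q\le Ce^{-c\,\mathrm{dist}(s,[0,d])}.\tag{20}$$

Use (18) for pure $\eta$-derivatives, and the Cauchy–Schwarz inequality for derivatives containing some $\partial_\psi$. It follows that $\hat\Theta/\sqrt{1+d}$ and $\hat Z_{ij}/\sqrt{1+d}$ are regular, as is $\hat A$.

For $d\le1$ we also use the representation $Z_{jj}=\int_0^de_j^\top\big((GY+F_\eta(Y))\,\mathrm ds+\varsigma\,\mathrm dW\big)$. Together with Lemma 1, it shows that for all $d>0$ the variable $\hat Z_{jj}/\sqrt d$ is regular and $|\partial_\psi(Z_{jj}-Z^0_{jj})|\le Cr\sqrt d$.

### *Smoothness of wrapped entropies*

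The next lemma uses Malliavin's integration by parts, which has been applied to entropy and Fisher information in [13,14]. We need a version with parameters whose constants do not depend on the wrapping lattice.

**Lemma 2.** *Let $x_a=\int\psi_a\cdot\mathrm dW$ for orthonormal $\psi_1,\dots,\psi_m$, so that $\partial_{x_a}=\partial_{\psi_a}$. Let $V(\alpha)\in\mathbb R^m$ be regular on an open box of parameters, with $\|\partial_xV-\mathrm{Id}\|\le\frac12$. Let $\Lambda$ be a full-rank lattice independent of $\alpha$.*

*Then $V\bmod\Lambda$ has a smooth positive density $p(\alpha,z)$. Every derivative of positive order of $\ell=\log p$, evaluated at $(\alpha,V)$, is regular. The entropy satisfies*

$$\partial_\alpha H=-\mathbb E\big[\partial_\alpha V\cdot\nabla_z\ell(\alpha,V)\big],\tag{21}$$

*and its derivatives of positive order are bounded. None of these bounds depends on $\Lambda$.*

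*Proof.* The matrix $B=(\partial_xV)^{-1}$ is regular. So for regular $U$, the variable

$$\mathcal T_aU=\sum_b(\partial_{x_b}-x_b)(B_{ba}U)$$

is regular. For smooth $\Lambda$-periodic $g$, Gaussian integration by parts gives

$$\mathbb E[U\,(\partial_ag)(V)]=-\mathbb E[g(V)\,\mathcal T_aU],$$

$$\partial_\alpha\mathbb E[U g(V)]=\mathbb E\Big[g(V)\Big(\partial_\alpha U-\sum_a\mathcal T_a(U\,\partial_\alpha V_a)\Big)\Big].$$

Iterate these identities, starting from $U=1$. Every distributional derivative in $(\alpha,z)$ of the law of $V\bmod\Lambda$ is then a locally finite measure, so the density is smooth. For each multi-index $\nu$ we obtain

$$\partial^\nu p=p\;\mathbb E[U_\nu\mid V=z\bmod\Lambda],$$

with a regular weight $U_\nu$ that does not depend on $\Lambda$.

Given the noise orthogonal to the $\psi_a$, the map $x\mapsto V$ is a diffeomorphism with bounded Jacobian. It satisfies $|x|\le2|V-V_*|$, where $V_*$ is its value at $x=0$. Thus $p(\alpha,z)\ge c\,\mathbb E e^{-2|z-V_*|^2}>0$.

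By Jensen's inequality, the ratios $(\partial^\nu p/p)(\alpha,V)$ have bounded moments of all orders. The derivatives of $\ell$ are polynomials in these ratios, so the chain rule gives their regularity.

Finally, $\partial_\alpha H=-\int\ell\,\partial_\alpha p$, which is (21). The integrand in (21) is regular, and this bounds all further derivatives. ∎

### *Information curves of the truncated system*

Each of the following three steps requires $\|\partial_xV-\mathrm{Id}\|\le\frac12$. The constants in those Jacobian estimates do not depend on $r$. We can therefore fix one small $r$ and one large $d_0$ that serve for all steps.

*Step 1: all delays.* Apply Lemma 2 with $\alpha=\eta$, $V=\hat Z_{ij}/\sqrt{v_{ij}(d)}$ and $x=V^0$. By (16) and Lemma 1(c), $|\partial_xV-1|\le Cr$. The wrapped entropy is even in $\eta$ and has a bounded second derivative. Its values at $\eta=\varepsilon$ and $\eta=0$ therefore differ by $O(\varepsilon^2)$. This proves (6) for the truncated system, and (7) for $d\le d_0$.

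By (16), the covariance matrix of $(A^0,Z^0_{jj}/\sqrt d)$ and its inverse are uniformly bounded. Multiply $(\hat A,\hat Z_{jj}/\sqrt d)$ by the inverse square root of this matrix. Apply the preceding argument to the resulting vector, and also to $\hat A$ and $\hat Z_{jj}$ separately, each normalized by its linear standard deviation. The mutual information of the wrapped pair then changes by $O(\varepsilon^2)$ between $\eta=0$ and $\eta=\varepsilon$.

At $\eta=0$, unwrapping $A^0$ changes this information by $O(e^{-c/\varepsilon^2})$. After unwrapping, it equals $J(\varepsilon^2u_{ij})-J(\varepsilon^2v_{jj})$. This proves (8) for $d\le d_0$.

*Step 2: asymmetry of the dMI for $d\ge d_0$.* Put $\Delta=Y_j(d)-Y_i(0)$ and $\sigma_*=(Dd)^{-1/2}$. Take $\alpha=(\eta,\sigma)$ with $|\sigma|<2\sigma_*$, and

$$V=\sigma_*\hat\Theta+\sigma\hat\Delta,\qquad x=\sigma_*\Theta^0 .$$

Then $V$ is regular and $|\partial_xV-1|\le C(r+d^{-1/2})$. Use the lattice $(2\pi\sigma_*/\varepsilon)\mathbb Z$. By (21),

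$$\partial_\sigma H=-\mathrm{Cov}(\Delta,\Phi),\qquad\Phi=\partial_z\ell(\alpha,V).$$

Lemma 1(a) gives $\|\mathcal D_s\partial_\eta^n\Delta\|_q\le C(e^{-c|s|}+e^{-c|s-d|})$. Together with (20), this yields $\|\mathcal D_s\partial_\eta^nV\|_q\le Cd^{-1/2}$ for all $s$.

By the chain rule and Lemma 2, each term of $\mathcal D_s\partial_\eta^n\Phi$ is a regular variable times some $\mathcal D_s\partial_\eta^{n'}V$. Hence $\|\mathcal D_s\partial_\eta^n\Phi\|_2\le Cd^{-1/2}$. The covariance bound in (18) now gives

$$|\partial_\eta^2\partial_\sigma H|\le Cd^{-1/2},\qquad\text{and so}\qquad\big|\partial_\eta^2[H(\eta,\sigma_*)-H(\eta,0)]\big|\le C/d .$$

Here $H(\eta,\sigma_*)$ is the wrapped entropy of $Z_{ij}$ plus $\log\sigma_*$, while $H(\eta,0)$ does not depend on $i$ and $j$. The difference of the wrapped entropies of $Z_{ij}$ and $Z_{ji}$ thus has second $\eta$-derivative $O(1/d)$. It is even in $\eta$, which proves (7).

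*Step 3: the dTE for $d\ge d_0$.* Let $\tilde Z$ be the variable $Z_{jj}$ computed from $\tilde Y$. It is independent of $A$, which depends only on the increments of $W$ before time $0$.

In $\Delta=Z_{jj}-\tilde Z$, the stochastic integrals cancel. By Lemma 1(b), $\Delta$ is regular without any normalization. By Lemma 1(c), $|\partial_\psi\Delta|\le C(1+r\sqrt d)$.

Put $\sigma_*=v_{jj}(d)^{-1/2}$. For $|\sigma|<2\sigma_*$, let $V$ be the centered version of

$$\big(A/\sqrt{v_{ij}(0)},\ \ \sigma_*\tilde Z+\sigma\Delta\big),$$

and let $x$ be its value at $\eta=\sigma=0$. Then $x$ is a standard normal vector, $V$ is regular, and $\|\partial_xV-\mathrm{Id}\|\le C(r+d^{-1/2})$.

Wrap the two components with periods $2\pi/(\varepsilon\sqrt{v_{ij}(0)})$ and $2\pi\sigma_*/\varepsilon$, and let $\mathcal I(\eta,\sigma)$ be their mutual information. Lemma 2, applied to $V$ and to each component, bounds the derivatives of $\mathcal I$.

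We have $\mathcal I\ge0$ and $\mathcal I(\eta,0)=0$ for every $\eta$. Hence also $\partial_\sigma\mathcal I(\eta,0)=0$, and Taylor's formula gives

$$|\partial_\eta^2\mathcal I(\eta,\sigma_*)|\le\tfrac12\sigma_*^2\sup|\partial_\eta^2\partial_\sigma^2\mathcal I|\le C/d .$$

The function $\mathcal I(\eta,\sigma_*)$ is the mutual information of the wrapped pair $(A,Z_{jj})$, so it is even in $\eta$. Its value at $\eta=0$ was found in Step 1 up to a negligible error. This proves (8) for the truncated system when $d\le\varepsilon^{-3}$.

### *Removing the truncation: proof of Theorem 1*

Let $d\le\varepsilon^{-3}$. We first compare the true and truncated laws in total variation.

There is a fixed time $t_0$ at which the noiseless flow has brought the compact set in (A3) to offsets of norm at most $r/4$. By Gronwall's inequality and Gaussian tail bounds, outside an event of probability $Ce^{-c/\varepsilon^2}$ we have $\phi(t_0)=\phi^*+a\mathbf 1+y$ with $y\in E$ and $|y|\le r/2$.

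Let $Y'$ solve (17) with $\eta=\varepsilon$ and $Y'(t_0)=y/\varepsilon$, taking $y=0$ on the exceptional event. The true and truncated systems agree as long as $|Y'|<r/\varepsilon$. By (19), on $[t_0,t+d]$,

$$|Y'|\le \frac r{2\varepsilon}+2\sup_{[t_0,t+d]}|Y^0| .$$

A Gaussian tail bound on each unit time interval shows that the two systems separate with probability at most $C(1+t+d)e^{-c/\varepsilon^2}$. This is negligible if $c_1<c$.

Next, contraction gives $\mathbb E|Y'(t-1)-Y(t-1)|\le C\varepsilon^{-1}e^{-\lambda t}$, which is negligible because $t\ge(\log\varepsilon)^2$. The unit-time transition laws of (17) from two points $y,y'$ differ by at most $C|y-y'|$ in total variation. To see this, add $(1-s)(y'-y)$, $0\le s\le1$, to the path from $y$, and apply Girsanov's theorem and Pinsker's inequality. This works because the drift is Lipschitz and the noise is nondegenerate on $E$.

Thus the law of $Y'(t)$ is negligibly far from stationary. By the Markov property, the joint laws of the differences in (14), for the true system and for the stationary truncated system, are negligibly far apart.

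To pass to entropies, we use the elementary bound $|a\log a-b\log b|\le C|a-b|^{1/2}(1+a+b)$ for $a,b\ge0$. For densities on the circle or the two-torus, it implies

$$|H(p)-H(p')|\le C\|p-p'\|_1^{1/2}\big(1+\|p\|_2+\|p'\|_2\big).\tag{22}$$

It therefore suffices to bound the relevant $L^2$ norms by powers of $1/\varepsilon$.

For $d\le\varepsilon^4$, condition on the state at time $t-\varepsilon^4$. On $[t-\varepsilon^4,t+d]$, compare the true system with the driftless one, and the truncated system with the linear one. In phase units, both drift differences are bounded, so the Girsanov density $L$ satisfies $\mathbb EL^2\le e^{C\varepsilon^2}$.

Under either reference law, $\phi_j(t+d)-\phi_i(t)$ is wrapped normal with variance at least $c\varepsilon^6$, since $i\neq j$. Its density $g$ is thus at most $C\varepsilon^{-3}$. The actual density is $p(z)=g(z)\,\mathbb E[L\mid z]$, so $\|p\|_2^2\le C\varepsilon^{-3}$. The bound survives averaging over the conditioning, and the case $d=0$ covers $\phi_i(t)-\phi_j(t)$.

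For $d\ge\varepsilon^4$, both systems have the independent normal summand used in (15). It bounds the conditional density of $\phi_j(t+d)$ given the state at time $t$ by $C\varepsilon^{-3}$. This bounds the densities of both lagged differences in (14). Combined with the case $d=0$, it also bounds the $L^2$ norm of the joint density in the dTE by a power of $1/\varepsilon$.

By (22), removing the truncation changes the information curves negligibly in all remaining ranges. Since $\varepsilon^2/(1+d)\ge\varepsilon^5/2$ there, Theorem 1 follows. ∎

### *Integration over delays: proof of Theorem 2*

The errors in (7) and (8) integrate to $O(\varepsilon^2|\log\varepsilon|)$ over $[0,\varepsilon^{-3}]$. Larger delays contribute negligibly, by (12), (15) and (16). It remains to evaluate

$$K=\int_0^\infty\big[J(\varepsilon^2a(s))-J(\varepsilon^2b(s))\big]\mathrm ds$$

for $(a,b)=(v_{ij},v_{ji})$ and $(a,b)=(u_{ij},v_{jj})$.

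In both cases, $\log(b/a)$ is bounded. By (4) and (5), there are constants $a_\infty,b_\infty$ with

$$a(s)=Ds+a_\infty+O(e^{-cs}),\qquad b(s)=Ds+b_\infty+O(e^{-cs}).$$

Put $\mu=(b_\infty-a_\infty)/(2D)$ and $S=1/\varepsilon$, and write $\simeq$ for equality up to a negligible error.

On $[0,S]$ we use the first relation in (12). On $[S,\infty)$, (13) lets us replace $a$ and $b$ by their affine asymptotes. Since $J$ is integrable at infinity, the resulting integral equals $D^{-1}\int_{a_\infty}^{b_\infty}J(\varepsilon^2(DS+z))\,\mathrm dz$. Applying (12) again gives

$$K\simeq\frac12\int_0^S\log\frac ba\,\mathrm ds+\frac1{2D}\int_{a_\infty}^{b_\infty}\log\frac{2\pi}{e\varepsilon^2(DS+z)}\,\mathrm dz .$$

On the other hand,

$$\frac12\int_S^T\log\frac{Ds+b_\infty}{Ds+a_\infty}\,\mathrm ds=\frac1{2D}\int_{a_\infty}^{b_\infty}\log\frac{DT+z}{DS+z}\,\mathrm dz .$$

Hence $M=\lim_{T\to\infty}\big[\frac12\int_0^T\log(b/a)\,\mathrm ds-\mu\log T\big]$ exists, and

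$$M\simeq\frac12\int_0^S\log\frac ba\,\mathrm ds+\frac1{2D}\int_{a_\infty}^{b_\infty}\log\frac{D}{DS+z}\,\mathrm dz .$$

Subtracting yields $K\simeq M+\mu\log T_\varepsilon$.

For the dMI, (4) gives $\mu=\tau_j-\tau_i$, which proves (10). For the dTE from $i$ to $j$, (5) gives $\mu=(\Sigma_{jj}-\Sigma_{ij})^2/(2Dv_{ij}(0))$. On subtracting the reverse direction, the dependence on the pair factors out:

$$(\Sigma_{jj}-\Sigma_{ij})^2-(\Sigma_{ii}-\Sigma_{ij})^2=(\Sigma_{jj}-\Sigma_{ii})\,v_{ij}(0).$$

The net coefficient is $\rho_j-\rho_i$, which proves (11). ∎

### *Realizing rankings: proof of Corollary 3*

Part (a) follows from Theorem 2, since $\log T_\varepsilon\to\infty$.

For (c), choose positive weights $w_l$ with sum $1$, and set

$$f_k=\omega+\sum_lw_l\sin(\phi_l-\phi_k),\qquad Q=\mathrm{diag}(q_1,\dots,q_N).$$

At the in-phase state, $G=-P$ with left null vector $w$. Then (3) gives

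$$\tau_k=1-\frac{q_kw_k}{D},\qquad\rho_k=\frac14+\frac{q_k(1-2w_k)}{4D}.$$

Let $a_k$ and $b_k$ be the positions of node $k$ in the two rankings, each shifted to have mean zero. For small $\delta>0$, take $w_k=1/N-\delta b_k$ and $q_k=(1-\delta^2a_k)/w_k$. Then $\tau_k$ is strictly increasing in $a_k$. Moreover,

$$q_k(1-2w_k)=N-2+N^2\delta b_k+O(\delta^2),$$

so $\rho_k$ is strictly increasing in $b_k$. Part (a) now gives (c).

For (b), note that $w$, $\Sigma$ and $\tau$ are rational functions of $(G,Q)$, being the unique solutions of successive linear systems. By the preceding example, none of the differences $\tau_j-\tau_i$ and $\rho_j-\rho_i$ vanishes identically, even for diagonal $Q$. ∎

### *The directed ring*

Here $w=\mathbf 1/3$, $D=1/3$, $\tau=0$ and $\Sigma=P/3$. Diagonalizing the circulant matrix $G$ gives

$$v_{12}(s),\,v_{21}(s)=\frac s3+\frac49-\frac49e^{-3s/2}\cos\Big(\frac{\sqrt3}2s\mp\frac{2\pi}3\Big).$$

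Thus $v_{21}-v_{12}=\frac{4\sqrt3}9e^{-3s/2}\sin(\sqrt3s/2)$.

Let $m>0$ be the integral of this difference over its first half-wave, $[0,2\pi/\sqrt3]$. Successive half-waves shrink by the factor $e^{-\sqrt3\pi}$, so the later ones have total absolute area less than $m/100$. Both variances are below $3$ on the first half-wave and above $1$ afterwards.

By the mean value theorem for the logarithm, $2M_{12}\ge m/3-m/100>0$. Cyclic symmetry gives $M_{12}=M_{23}=M_{31}$, and Theorem 2 gives the claimed limit.
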